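# The price of private datasets in data-driven multi-agent non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven optimization; Multi-agent non-convex optimization; Private datasets; Sample complexity

**Abstract.** We consider $m$ agents that enforce uncertain mixed-integer linear constraints on sampled data. We ask how the number of samples per agent that a given problem actually needs changes when a common dataset is replaced by independent private ones. All locally feasible decisions must satisfy a joint chance constraint of level $\varepsilon\le1/4$ with confidence $1-\beta\ge1/2$. We assume that the sampled local constraints are always feasible, and we allow the level to be relaxed by a factor $c\in[1,2]$. The answer has a sharp threshold in $c$, which tends to $e/(e-1)$ as $m$ grows. For fixed $c>e/(e-1)$, privacy multiplies the sample size by at most $O(\ln m)$, for every problem and every distribution, and this order is optimal. Below the threshold the multiplier is unbounded over problems of unrestricted dimension, even with two agents. Privacy can also save samples, and we find the order of the largest saving on both sides of $e/(e-1)$.

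## 1. Introduction

This paper concerns cooperating agents whose local constraints depend on an uncertain parameter that is known only through data. Decentralized algorithms for mixed-integer problems generally return a feasible point that need not be optimal. It is therefore useful to certify all feasible points at once.

Falsone, Molinari, and Prandini (2020) give such a certificate when the agents have a common dataset, and Pantazis, Fele, and Margellos (2022) give a-posteriori certificates for convex constraints. Private datasets are studied for convex programs by Falsone, Margellos, Prandini, and Garatti (2020), and for all feasible points of mixed-integer programs by Manieri, Falsone, and Prandini (2023). The latter split the violation level among the agents, so that each local sample size grows at least linearly in $m$. Garatti et al. (2026) obtain much tighter certificates, some uniform in $m$, by bounding the individual violations collectively. Their results concern the output of a consistent, non-degenerate decision map.

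Manieri et al. (2023, Section 4) observe that their bound for private datasets can be smaller, per agent, than the bound for a common dataset. This is a comparison of two sufficient conditions. It suggests a question that, to our knowledge, has not been considered: *for one and the same problem and distribution, how far apart can the two true sample complexities be?*

We allow the second data architecture a violation level $c$ times larger than the first. The *price* of privacy is the largest factor by which private datasets can increase the sample size per agent. The *gain* is the largest factor by which they can reduce it. For locally feasible problems of unrestricted dimension, with $\varepsilon\le1/4$ and $\beta\le1/2$, we prove the following.

| | $1\le c<e/(e-1)$ | $e/(e-1)<c\le2$ |
|---|---|---|
| Price | infinite for all large $m$ | $\Theta\left(\dfrac{\ln m}{c-e/(e-1)}\right)$ |
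| Gain | $\Theta(m)$ | $\Theta(\min\{m,\ln(1/\beta)\})$ |

The lower right entry holds for all $m,\varepsilon,\beta$, with constants depending on $c$. The other entries refer to $m\to\infty$ with $c,\varepsilon,\beta$ fixed, and the constants in the upper right entry are absolute.

The upper bounds do not involve the number of variables, the number of constraints, or any other measure of complexity. Hence any a-priori certificate for all locally feasible decisions under a common dataset, even one tailored to the distribution, transfers to private datasets with a logarithmic overhead and a doubled violation level. Bounds on the sum of the individual violations cannot achieve this (Section 3.4).

Several known ideas enter the proofs. The constant $1-1/e$ is the correlation gap of coverage functions (Agrawal, Ding, Saberi, & Ye, 2012). Fujii (2025) uses it to compare local and centralized choices in Bayesian games, letting each player simulate the information of the others. Our entropy argument follows the idea behind parallel repetition (Raz, 1998). Lemma 3 is an analogue, for a fixed sample size, of an inequality of Grimmett and Piza (1997), and is proved one coordinate at a time in the manner of Talagrand (1995). The lower bounds use partition systems as in Feige (1998).

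Section 2 defines the quantities to be compared. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 contains final remarks.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\mathbb P$ is the distribution of the uncertainty, while $\Pr$ and $\mathbb E$ refer to datasets and auxiliary randomness. For $m\ge2$ and $u\in[0,m]$, we set
$$\phi(u)=1-(1-u/m)^m,\qquad \alpha_m=\phi(1),\qquad \alpha=1-1/e.$$
The sequence $\alpha_m$ decreases from $3/4$ to $\alpha$.

## 2. Problem setting and sample complexities

Each agent $i\in[m]$, $m\ge2$, has a decision $x_i\in\mathbb X_i=\mathbb R^{n_{c,i}}\times\mathbb Z^{n_{d,i}}$ and a local constraint set
$$X_i(\delta)=\{x_i\in\mathbb X_i: D_i(\delta)x_i\le d_i(\delta)\}.$$
Here $\delta$ has distribution $\mathbb P$ on a Borel set $\Delta\subseteq\mathbb R^p$, and $D_i,d_i$ are Borel functions. We call $(\mathbb P,X_1,\dots,X_m)$ an *instance*. For a dataset $\mathcal D$, let $\mathcal X_i(\mathcal D)=\bigcap_{\delta\in\mathcal D}X_i(\delta)$. The data-based program is
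$$\min_x J(x)\quad\text{subject to}\quad v(x)\le0,\qquad x_i\in\mathcal X_i(\mathcal D_i),\quad i\in[m].\tag{1}$$

**Assumption 1.** The set $\mathcal X_i(\mathcal D)$ is nonempty for every agent $i$ and every finite dataset $\mathcal D$.

This holds, for example, if each agent has a fallback decision that is always feasible.

Let $A_i(x_i)=\{\delta:x_i\notin X_i(\delta)\}$ be the violation set of $x_i$. A *partial decision* $x_I=(x_i)_{i\in I}$, $I\subseteq[m]$, has joint violation $V(x_I)=\mathbb P\{\bigcup_{i\in I}A_i(x_i)\}$. Define
$$W(\mathcal D_1,\dots,\mathcal D_m)=\sup\{V(x):x_i\in\mathcal X_i(\mathcal D_i),\ i\in[m]\}.$$
The inequality $W\le\varepsilon$ says that, whatever $J$ and $v$ are, every feasible point of (1) satisfies the joint chance constraint. This is the property certified by Manieri et al. (2023).

We write $W_N^{\rm com}$ for $W$ when all agents use the same $N$ independent samples from $\mathbb P$. We write $W_N^{\rm pr}$ when each agent has its own $N$ samples and all $mN$ samples are independent. For $\star\in\{\mathrm{com},\mathrm{pr}\}$, the sample complexity of the instance is
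$$N^\star(\varepsilon,\beta)=\min\{N\ge1:\Pr\{W_N^\star>\varepsilon\}\le\beta\}.$$
It is finite by the bounds of Manieri et al. (2023), applied with all variables regarded as continuous. Adding samples cannot increase $W$, so splitting the datasets into $k$ parts gives
$$\Pr\{W_{kN}^\star>\varepsilon\}\le\Pr\{W_N^\star>\varepsilon\}^k.\tag{2}$$

**Assumption 2.** The parameters satisfy $0<\varepsilon\le1/4$, $0<\beta\le1/2$, and $1\le c\le2$.

The price and the gain of privacy are
$$\Pi_m(c)=\sup\frac{N^{\rm pr}(c\varepsilon,\beta)}{N^{\rm com}(\varepsilon,\beta)},\qquad \Gamma_m(c)=\sup\frac{N^{\rm com}(c\varepsilon,\beta)}{N^{\rm pr}(\varepsilon,\beta)}.$$
The suprema range over all $m$-agent instances satisfying Assumption 1, with $\varepsilon$ and $\beta$ fixed.

Since $V$ is Borel, the suprema and minima over decisions used below are universally measurable, and they admit universally measurable $\zeta$-optimal selections for every $\zeta>0$ (Bertsekas & Shreve, 1978, Propositions 7.47 and 7.50). For integer-valued objectives the selections can be taken exact. All selections are understood in this sense.

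## 3. Transfer of probabilistic feasibility guarantees

We first compare expected violations in Section 3.1. We then derive high-confidence guarantees in the two directions in Sections 3.2 and 3.3.

The proofs use a fractional version of the joint violation. For functions $a_i:\Delta\to[0,1]$, set
$$U(a_I)=\int\Big[1-\prod_{i\in I}(1-a_i)\Big]\,d\mathbb P,$$
and write $U(a)$ when $I=[m]$. This quantity is subadditive in $I$. If each $a_i$ vanishes outside $A_i(x_i)$, then $U(a_I)\le V(x_I)$.

If $\xi_1,\dots,\xi_m\in[0,1]$ are independent and their means add up to $s$, the arithmetic–geometric mean inequality and the concavity of $\phi$ give
$$\mathbb E\Big[1-\prod_i(1-\xi_i)\Big]\ge\phi(s),\qquad\text{and}\qquad \phi(s)\ge\alpha_ms\ \text{ if }s\le1.\tag{3}$$

For a decision $x$ and $\theta\in(0,1]$, let $a_i^\theta(x,\delta)=\min\{1,\theta/V(x)\}$ if $i$ is the least index with $\delta\in A_i(x_i)$, and let $a_i^\theta(x,\delta)=0$ otherwise. Here $\theta/0=\infty$. Then
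$$\sum_i a_i^\theta(x,\delta)\le1,\qquad \sum_i\int a_i^\theta(x,\cdot)\,d\mathbb P=\min\{\theta,V(x)\}.\tag{4}$$

Finally, $\rho_i(x_i,T)$ denotes the number of entries of a list of samples $T$ that lie in $A_i(x_i)$.

### 3.1. Expected violation guarantees

For an integer $\ell\ge1$, define
$$\kappa_\ell=\max\Big\{\alpha_m-\frac{2\ln m}{\ell},\ \frac1{2m^{1/\ell}}\Big\}.$$

**Lemma 1.** *Let $T_1,\dots,T_\ell$ be independent and identically distributed. Let $g=g(T_1,\dots,T_\ell)\in[0,m]$ have mean $s\le1$, and put $Q(t)=\frac1\ell\sum_j\mathbb E[g\mid T_j=t]$. Then $\mathbb E\phi(Q(T_1))\ge\kappa_\ell s$.*

**Proof.** We may assume $s>0$. Symmetrizing $g$ changes neither $s$ nor $Q$, so we may also assume $Q(t)=\mathbb E[g\mid T_j=t]$ for every $j$. Write $Q=Q(T_1)$ and $\Phi(u)=(1+u)\ln(1+u)$.

The relative entropy of a distribution with respect to a product measure is at least the sum of the relative entropies of its marginals. Apply this to the density $(1+g)/(1+s)$, whose marginal densities are $(1+Q)/(1+s)$. We obtain
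$$\mathbb E\Phi(Q)-\Phi(s)\le\frac{\mathbb E\Phi(g)-\Phi(s)}{\ell}\le\frac s\ell\Big(\frac{\Phi(m)}m-1\Big)\le\frac{s\ln m}{\ell}.\tag{5}$$
The second inequality uses $\Phi(g)\le g\Phi(m)/m$ and $\Phi(s)\ge s$. The third holds because $\ln(1+1/m)+\ln(1+m)/m$ is decreasing and is less than $1$ at $m=2$.

On $[0,m]$ we have
$$-\phi''(u)=\frac{m-1}m\Big(1-\frac um\Big)^{m-2}\le\frac{m-1}{m+(m-2)u}\le\frac2{1+u}=2\Phi''(u).$$
Thus $\phi+2\Phi$ is convex. Jensen's inequality, (5) and (3) give $\mathbb E\phi(Q)\ge s(\alpha_m-2\ln m/\ell)$.

For the other bound, let $H=\prod_j(1+Q(T_j))\ge1$. We use $\phi(u)\ge u/(1+u)$, then the arithmetic–geometric mean inequality, and then Jensen's inequality under the density $g/s$:
$$\mathbb E\phi(Q)\ge\mathbb E\Big[\frac g\ell\sum_j\frac1{1+Q(T_j)}\Big]\ge\mathbb E[gH^{-1/\ell}]\ge s\Big(\frac{\mathbb E[gH]}s\Big)^{-1/\ell}.$$
Moreover,
$$\mathbb E[gH]\le s+m\big((1+s)^\ell-1\big)\le s+ms(2^\ell-1)\le ms2^\ell.$$
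Hence $\mathbb E\phi(Q)\ge s/(2m^{1/\ell})$. $\square$

The next lemma turns a decision based on private data into one based on a single common block of samples. Each agent hides that block inside its own simulation of the entire private experiment.

**Lemma 2.** *Let $\mu$ be a distribution on $\Delta^n$, and let $Y=(Y_{ij})$ be an $m\times\ell$ array of independent blocks with distribution $\mu$. Let $x(Y)$ be a decision, and let $\theta\in(0,1]$. There exist a block $T\sim\mu$, random decisions $\hat x_i$, and random functions $\hat a_i:\Delta\to[0,1]$ vanishing outside $A_i(\hat x_i)$, such that $\int\hat a_i\,d\mathbb P\le\theta$ and*
$$\mathbb EU(\hat a)\ge\kappa_\ell\,\mathbb E\min\{\theta,V(x(Y))\},\tag{6}$$
$$\mathbb E\sum_i\rho_i(\hat x_i,T)=\frac1\ell\,\mathbb E\sum_{i,j}\rho_i(x_i(Y),Y_{ij}).\tag{7}$$

**Proof.** Draw $T\sim\mu$. Independently for each $i$, draw a fresh copy of $Y$ and a uniform index $j_i\in[\ell]$, and overwrite entry $(i,j_i)$ of the copy with $T$. Call the result $Y^i$, and set
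$$\hat x_i=x_i(Y^i),\qquad \hat a_i=a_i^\theta(x(Y^i),\cdot).$$
The array $Y^i$ is distributed as $Y$ and is independent of $j_i$, which proves (7). The bound on $\int\hat a_i\,d\mathbb P$ follows from (4).

Fix $\delta$ and define
$$g(t_1,\dots,t_\ell)=\sum_i\mathbb E\big[a_i^\theta(x(Y),\delta)\mid (Y_{i1},\dots,Y_{i\ell})=(t_1,\dots,t_\ell)\big].$$
Then $0\le g\le m$, and the mean of $g$ under $\mu^\ell$ is $s(\delta)=\mathbb E\sum_i a_i^\theta(x(Y),\delta)\le1$. Given $T$, the variables $\hat a_i(\delta)$ are independent, and their means add up to the quantity $Q(T)$ of Lemma 1. By (3) and that lemma,
$$\mathbb E\Big[1-\prod_i(1-\hat a_i(\delta))\Big]\ge\kappa_\ell s(\delta).$$
Integrating over $\delta$ and using (4) proves (6). $\square$

**Theorem 1.** *Under Assumption 1, for all integers $N,\ell\ge1$,*
$$\kappa_\ell\,\mathbb EW_{\ell N}^{\rm pr}\le\mathbb EW_N^{\rm com}\le\frac1{\alpha_m}\,\mathbb EW_N^{\rm pr}.$$

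**Proof.** For the first inequality, apply Lemma 2 with $\mu=\mathbb P^N$ and $\theta=1$. Regard the rows of $Y$ as the private datasets, and let $x(Y)$ be a locally feasible decision whose violation is within $\zeta$ of $W_{\ell N}^{\rm pr}$. By (7), $\hat x$ is almost surely feasible for the common dataset $T$. Hence $U(\hat a)\le W(T,\dots,T)$. Use (6) and let $\zeta\to0$.

For the second inequality, let $x(\mathcal D)$ be a locally feasible decision for the common dataset $\mathcal D$ whose violation is within $\zeta$ of $W_N^{\rm com}$. Given independent datasets $\mathcal D_i$, put $a_i=a_i^1(x(\mathcal D_i),\cdot)$. These functions are independent, and $U(a)\le W_N^{\rm pr}$. By (3) and (4), $\mathbb EU(a)\ge\alpha_m(\mathbb EW_N^{\rm com}-\zeta)$. Let $\zeta\to0$. $\square$

In particular, with $\lceil\log_2m\rceil N$ private samples per agent, the expected worst violation is at most four times that obtained with $N$ common samples.

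### 3.2. From a common dataset to private datasets

An estimate of the mean does not by itself preserve the confidence level. We therefore count the samples that must be discarded before a decision with large violation becomes feasible.

**Lemma 3.** *Suppose that some decision has $V(x)>\theta$. For independent private datasets of size $M$, let*
$$R_M=\min\Big\{\sum_i\rho_i(x_i,\mathcal D_i):V(x)>\theta\Big\}.$$
*Then $\Pr\{W_{2M}^{\rm pr}>\theta\}\le\exp(-\mathbb ER_M)$.*

**Proof.** Number the sample positions by $t\in[mM]$, and put $B_t(x)=A_i(x_i)$ if position $t$ belongs to agent $i$. Let all $y_t,z_t,z_t'$ be independent samples from $\mathbb P$. For $0\le t\le mM$, define
$$H_t=\min\Big\{\sum_{u>t}\mathbf 1\{y_u\in B_u(x)\}:\ V(x)>\theta,\ \ z_u,z_u'\notin B_u(x)\text{ for all }u\le t\Big\},$$
with $\min\emptyset=\infty$. Set $\pi_t=\mathbb E_{z,z'}\exp(-\mathbb E_yH_t)$. Then $\pi_0=\exp(-\mathbb ER_M)$ and $\pi_{mM}=\Pr\{W_{2M}^{\rm pr}>\theta\}$. It suffices to show that $\pi_t\le\pi_{t-1}$.

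Fix all variables with index different from $t$. We claim that
$$\mathbb E_{z_t,z_t'}e^{-H_t}\le\exp(-\mathbb E_{y_t}H_{t-1}).\tag{8}$$
Both sides vanish if no decision is admissible in the definition of $H_{t-1}$. Otherwise, let $h$ be the minimum of $\sum_{u>t}\mathbf 1\{y_u\in B_u(x)\}$ over those admissible decisions. Let $S$ be the set of $\delta$ such that $\delta\notin B_t(x)$ for some minimizer $x$, and let $b=\mathbb P\{S\}$.

We have $H_{t-1}=h+\mathbf 1\{y_t\notin S\}$. Also $H_t\ge h$, and $H_t\ge h+1$ unless both $z_t$ and $z_t'$ lie in $S$. Therefore
$$\mathbb E_{z_t,z_t'}e^{-H_t}\le e^{-h-1}\big(1+(e-1)b^2\big)\le e^{-h-1+b},$$
which is (8). The last step follows from Jensen's inequality:
$$\frac{e^b-1}{e-1}=\sum_{k\ge1}\frac{b^k}{(e-1)k!}\ge b^{e/(e-1)}\ge b^2.$$

By the integral form of Hölder's inequality and (8),
$$\mathbb E_{z_t,z_t'}\exp(-\mathbb E_yH_t)\le\exp\big(\mathbb E_y\ln\mathbb E_{z_t,z_t'}e^{-H_t}\big)\le\exp(-\mathbb E_yH_{t-1}).$$
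Averaging over the remaining variables gives $\pi_t\le\pi_{t-1}$. $\square$

We can now prove the main result.

**Theorem 2.** *Under Assumptions 1 and 2, if $\gamma=\alpha_m-1/c>0$, then*
$$N^{\rm pr}(c\varepsilon,\beta)\le18\Big\lceil\frac{9\ln m}{\gamma}\Big\rceil\,N^{\rm com}(\varepsilon,\beta).$$

**Proof.** Put $N=N^{\rm com}(\varepsilon,\beta)$ and $\ell=\lceil9\ln m/\gamma\rceil$. Note that $c>4/3$ and $\ell\ge12\ln m$. We may assume that some decision has violation above $c\varepsilon$, since otherwise there is nothing to prove.

Call a partial decision *unsafe* if its violation exceeds $\varepsilon$. By Assumption 1, every locally feasible partial decision extends to a full one. Hence
$$\Pr\{\text{some unsafe partial decision is feasible for }N\text{ common samples}\}\le\beta.\tag{9}$$

*Step 1: the case $\beta<2^{-N}$.* By (9), every unsafe $x_I$ satisfies $(1-V(x_I))^N<2^{-N}$, so $V(x_I)>1/2\ge2\varepsilon$. An inclusion-minimal unsafe partial decision with at least two components would have violation at most $2\varepsilon$, by subadditivity. Thus every unsafe decision has a single component that is unsafe. Applying (9) to each of $\ell$ blocks of each private dataset gives
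$$\Pr\{W_{\ell N}^{\rm pr}>\varepsilon\}\le m\beta^\ell\le\beta.$$
This settles the case. From now on, $r=\lfloor\log_2(1/\beta)\rfloor$ satisfies $1\le r\le N$.

*Step 2: good blocks.* Call $T\in\Delta^{3N}$ *good* if $\sum_{i\in I}\rho_i(x_i,T)\ge r$ for every unsafe $x_I$. We use the subsampling argument of Clarkson and Shor (1989). If $T$ is not good, some unsafe partial decision is violated at only $k\le r-1$ positions of $T$. A uniformly chosen set of $N$ positions avoids these with probability
$$\prod_{j=0}^{k-1}\frac{2N-j}{3N-j}\ge2^{-(r-1)}.$$
By (9), a block drawn from $\mathbb P^{3N}$ fails to be good with probability at most $2^{r-1}\beta\le1/2$. Let $\mu$ be its distribution conditional on being good.

*Step 3: the number of violated samples.* Let $Y$ be an $m\times\ell$ array of independent blocks from $\mu$. Let $x(Y)$ minimize $\sum_{i,j}\rho_i(x_i,Y_{ij})$ subject to $V(x)>c\varepsilon$, and call the minimum $R(Y)$. Apply Lemma 2 with $\theta=c\varepsilon$, and put $\hat R=\sum_i\rho_i(\hat x_i,T)$. Then
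$$\mathbb EU(\hat a)\ge c\varepsilon\Big(\alpha_m-\frac{2\ln m}\ell\Big),\qquad \mathbb E\hat R=\frac{\mathbb ER(Y)}\ell.\tag{10}$$

Go through the agents in order, collecting them in groups. Close a group as soon as its counts $\rho_i(\hat x_i,T)$ add up to at least $r$. At most $\hat R/r$ groups are closed. Since $T$ is good, a closed group without its last member has violation at most $\varepsilon$, and so does the final unclosed group. The last member of a closed group satisfies $\int\hat a_i\,d\mathbb P\le c\varepsilon$. Subadditivity gives
$$U(\hat a)\le\varepsilon+(1+c)\varepsilon\,\hat R/r.$$
Taking expectations and using (10),
$$\mathbb ER(Y)\ge\frac c{1+c}\,r(\gamma\ell-2\ln m)\ge4r\ln2\ge2\ln(1/\beta).\tag{11}$$
Here we used $c/(1+c)\ge4/7$, $\gamma\ell-2\ln m\ge7\ln2$, and $2r\ge\log_2(1/\beta)$.

*Step 4: removing the conditioning.* Give each agent $M=9\ell N$ private samples, arranged in $3\ell$ blocks of size $3N$. By Hoeffding's inequality, a given agent has fewer than $\ell$ good blocks with probability at most $e^{-\ell/6}\le m^{-2}$. So, with probability at least $1/2$, every agent has at least $\ell$ good blocks.

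On this event, conditionally on which blocks are good, the first $\ell$ good blocks of the agents form an array distributed as $Y$. With $\theta=c\varepsilon$ in Lemma 3, we have $R_M\ge R(Y)$ for this array. Hence (11) gives $\mathbb ER_M\ge\ln(1/\beta)$, and Lemma 3 yields $\Pr\{W_{18\ell N}^{\rm pr}>c\varepsilon\}\le\beta$. $\square$

The simulations occur only in the proof. The agents solve (1) unchanged, with any algorithm and without exchanging samples. We have not optimized the numerical constants.

### 3.3. From private datasets to a common dataset

**Theorem 3.** *Under Assumptions 1 and 2, $N^{\rm com}(\varepsilon,\beta)\le mN^{\rm pr}(\varepsilon,\beta)$. If $\gamma=\alpha_m-1/c>0$, then also*
$$N^{\rm com}(c\varepsilon,\beta)\le\frac4\gamma\ln\Big(\frac8{\beta\gamma^2}\Big)\,N^{\rm pr}(\varepsilon,\beta).$$

**Proof.** Split a common dataset into $m$ equal parts. Restricting agent $i$ to part $i$ can only increase $W$, which proves the first claim.

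For the second, put $j=\lceil\ln(8/\gamma^2)/\ln(1/\beta)\rceil$ and $n=jN^{\rm pr}(\varepsilon,\beta)$. By (2), $\Pr\{W_n^{\rm pr}>\varepsilon\}\le\gamma^2/8$. Let $\pi=\Pr\{W_n^{\rm com}\le c\varepsilon\}$.

Whenever $W(\mathcal D,\dots,\mathcal D)>c\varepsilon$, select a decision $x(\mathcal D)$ that is locally feasible for $\mathcal D$ and has violation above $c\varepsilon$. For independent datasets $\mathcal D_i$ of size $n$, let $a_i=a_i^{c\varepsilon}(x(\mathcal D_i),\cdot)$ if $x(\mathcal D_i)$ is defined, and $a_i=0$ otherwise. By Assumption 1, (3) and (4),
$$U(a)\le W_n^{\rm pr},\qquad \mathbb EU(a)\ge\alpha_m(1-\pi)c\varepsilon.$$

The variables $w_i=\int a_i\,d\mathbb P$ are independent, lie in $[0,c\varepsilon]$, and have total mean at most $c\varepsilon$. Since $U(a)\le\sum_iw_i$, we get $\mathbb E[U(a)^2]\le2c^2\varepsilon^2$. The Cauchy–Schwarz inequality gives
$$\mathbb EU(a)\le\varepsilon+\sqrt{2c^2\varepsilon^2\cdot\gamma^2/8}=c\varepsilon(\alpha_m-\gamma/2).$$
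Thus $\pi\ge\gamma/2$. By (2), $kn$ common samples suffice, where $k=\lceil2\ln(1/\beta)/\gamma\rceil\le4\ln(1/\beta)/\gamma$. The product $jk$ is at most the stated factor. $\square$

### 3.4. Independent and affine uncertainty cases

Suppose that the agents are affected by mutually independent components of $\delta$. Then $W_N^{\rm com}$ and $W_N^{\rm pr}$ have the same distribution, and the two sample complexities coincide. In this case, the difference found by Manieri et al. (2023) reflects only the bounds being compared.

Suppose instead that $\Delta$ is convex and that $D_i$ and $d_i$ are affine in $\delta$. A decision feasible for $\mathcal D$ is then feasible on the convex hull of $\mathcal D$, so
$$W_N^{\rm com}\le\mathbb P\{\delta\notin\operatorname{conv}\mathcal D\}.$$
Suppose that $N_0$ samples make the right-hand side at most $\varepsilon$ with confidence $1-\beta$. Under Assumptions 1 and 2, Theorem 2 gives $N^{\rm pr}(2\varepsilon,\beta)=O(N_0\ln m)$, for any numbers of variables and constraints.

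This dependence on $m$ cannot be obtained by adding individual violations. Take $X_i(\delta)=\{x_i\in\mathbb R:x_i\le\delta\}$ with $\delta$ uniform on $[0,1]$. The largest feasible decisions have independent individual violations of mean $1/(N+1)$. For large $m$, keeping their sum below $2\varepsilon$ requires $N=\Omega(m/\varepsilon)$.

## 4. Comparison on worst-case instances

We now show that the preceding bounds have the right order and that the threshold on $c$ is necessary.

All instances below have a finite set $\Delta$. We describe agent $i$ by a finite list of *options*, which are sets $A_{i,k}\subseteq\Delta$. Any such list is realized by integer variables subject to
$$x_{i,k}\ge0,\qquad \sum_kx_{i,k}\le1,\qquad \sum_k\mathbf 1\{\delta\in A_{i,k}\}\,x_{i,k}\le0.$$
The $k$th unit vector has violation set $A_{i,k}$. The zero vector is always feasible, so Assumption 1 holds. Probability mass that is not explicitly assigned is placed on one extra point belonging to no option.

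### 4.1. The price of privacy

**Theorem 4.** *Fix $\varepsilon,\beta,c$ as in Assumption 2.*

*(a) If $c<1/\alpha_m$, then $\Pi_m(c)=\infty$.*

*(b) If $c>1/\alpha$, then*
$$\frac1{4(\alpha-1/c)}\le\liminf_{m\to\infty}\frac{\Pi_m(c)}{\ln m}\le\limsup_{m\to\infty}\frac{\Pi_m(c)}{\ln m}\le\frac{162}{\alpha-1/c}.$$

**Proof.** Both parts use the following construction. Fix $d\ge2$ and give each agent a color $\chi(i)\in[d]$. The set $\Delta$ contains $K$ equally likely *keys*, of total mass $\tau$. A *label* is a pair $\lambda=(o,j)$, where $o:[K]\to[m]$ assigns an owner to each key and $j\in[K]$. Let $\Lambda$ be the set of labels. Other points of $\Delta$ carry a uniformly distributed *pattern* $\omega\in[d]^\Lambda$.

Every option of agent $i$ has a label $\lambda=(o,j)$. It contains exactly those keys that $o$ does not assign to $i$. It can contain a point with pattern $\omega$ only if $\omega_\lambda=\chi(i)$. Two properties follow.

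* **(P1)** If a common dataset contains a key, feasible options of different agents have different labels. Indeed, each label assigns that key to only one agent.
* **(P2)** For private datasets of fixed size $M$, with probability tending to $1$ as $K\to\infty$, there is a label that no agent's keys or patterns exclude.

To prove (P2), note that some key is drawn twice with probability at most $(mM)^2/K$. If none is, choose $o$ assigning each drawn key to the agent that drew it. Condition on the keys and on which samples carry patterns. A label $\lambda=(o,j)$ satisfies $\omega_\lambda\ne\chi(i)$ for every agent $i$ and every pattern drawn by that agent with probability at least $2^{-mM}$. These events are independent over $j\in[K]$, which proves (P2).

*Part (a).* Take $d=m$ and $\chi(i)=i$. Choose $\eta>c\varepsilon$ and $\tau>0$ with $\alpha_m\eta+\tau\le\varepsilon$. The patterns themselves are points of $\Delta$, of total mass $\eta$. Agent $i$ has one option for each label $\lambda$, and this option contains all patterns with $\omega_\lambda=i$.

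Suppose a common dataset contains a key. By (P1) and the independence of the coordinates of $\omega$, every feasible decision has violation at most $\tau+\alpha_m\eta\le\varepsilon$. Hence $N^{\rm com}(\varepsilon,\beta)\le\lceil\ln(1/\beta)/\tau\rceil$ for every $K$.

If all agents use the same label, their options cover all patterns, and the violation exceeds $c\varepsilon$. By (P2), $N^{\rm pr}(c\varepsilon,\beta)\to\infty$ as $K\to\infty$.

*Part (b).* The upper bound follows from Theorem 2. For the lower bound, let $h(u)=(1-e^{-u})/u$. This function decreases, and $h(1)>1/c>h(2)$. Let $r_0\in(1,2)$ solve $h(r_0)=1/c$.

Fix $t>\ln r_0$ and $r\in(r_0,e^t)$. Choose $d$ so large that $f(u)=1-(1-1/d)^u$ satisfies $f(dr)/r<1/c$. Then choose $\eta,\tau,b>0$ such that
$$\eta f(dr)/r+2\tau\le\varepsilon,\qquad (1-e^{-b})\eta>c\varepsilon,\qquad \eta+2\tau\le1.$$
This is possible with $\eta$ slightly above $c\varepsilon$. None of these constants depends on $m$.

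Let $m$ be large enough that $q=\lfloor m/d\rfloor>b$. Use $q$ agents of each color, and give the remaining agents only the zero decision. Besides the keys, $\Delta$ contains $n$ equally likely *markers* of total mass $\tau$, and the equally likely pairs $(k,\omega)\in[n]\times[d]^\Lambda$ of total mass $\eta$.

An option of agent $i$ is specified by a label $\lambda$ and a set $C_i\subseteq[n]$ with $|C_i|\le n/q$. In addition to its keys, it contains the markers in $C_i$ and the pairs $(k,\omega)$ with $k\in C_i$ and $\omega_\lambda=\chi(i)$.

Consider first $N=\lceil tn/\tau\rceil$ common samples. As $n\to\infty$, the fraction of unseen markers converges in probability to $e^{-t}<1/r$, and a key is drawn with probability tending to $1$. Suppose that a key is drawn and at most $n/r$ markers are unseen. For a feasible decision, let $n_k$ count the agents with $k\in C_i$. Then $\sum_kn_k\le dn$, and at most $n/r$ of the $n_k$ are nonzero.

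The tangent to the concave function $f$ at $dr$ has nonnegative slope and intercept. Bounding each nonzero term by this tangent gives $\sum_kf(n_k)\le nf(dr)/r$. By (P1),
$$V(x)\le2\tau+\frac\eta n\sum_kf(n_k)\le\varepsilon.$$
Thus $N^{\rm com}(\varepsilon,\beta)\le N$ for all large $n$, uniformly in $K$.

Next consider $M=\lfloor n\ln(q/b)/\tau\rfloor$ private samples. An agent misses a given marker with probability tending to $b/q$. For each color and each $k\in[n]$, assign $k$ to a uniformly chosen agent of that color that missed marker $k$, if there is one. Let $C_i$ be the set of indices assigned to agent $i$. By symmetry,
$$\frac{\mathbb E|C_i|}n\to\frac\sigma q,\qquad \sigma=1-(1-b/q)^q\in[1-e^{-b},1).$$
The count $|C_i|$ is a function of $O(n)$ independent samples and random tie-breaking orders, each of which can change it by at most $2$. By the bounded differences inequality, $|C_i|/n\to\sigma/q$ in probability. For large $n$, with probability at least $0.9$, we therefore have
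$$|C_i|\le n/q\ \text{ for all }i,\qquad \frac\eta{dn}\sum_i|C_i|>c\varepsilon.\tag{12}$$

Fix such an $n$, and take $K$ so large that (P2) supplies a label with probability at least $0.9$. When both events occur, the options with this label and the sets $C_i$ are feasible. They contain disjoint sets of pairs $(k,\omega)$: agents of equal color have disjoint sets $C_i$, and agents of different colors require different values of $\omega_\lambda$. By (12), the violation exceeds $c\varepsilon$. This happens with probability at least $0.8>\beta$, so $N^{\rm pr}(c\varepsilon,\beta)>M$.

Letting $n\to\infty$ gives $\Pi_m(c)\ge\ln(q/b)/t$. Letting $m\to\infty$ and then $t\downarrow\ln r_0$ gives $\liminf_m\Pi_m(c)/\ln m\ge1/\ln r_0$.

Finally, the function $1-(1+u)e^{-u}-u/4$ is concave on $[1,2]$ and positive at both endpoints. Hence $-h'(u)\ge1/(4u)$ on that interval, and
$$\alpha-1/c=h(1)-h(r_0)\ge\tfrac14\ln r_0.\qquad\square$$

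The dimension of the instances in part (a) grows with $K$. This is unavoidable, since the bounds of Manieri et al. (2023) are finite for fixed numbers of variables and constraints.

The same instances explain why $W$ is defined without reference to a particular coupling constraint. Take $\eta=3/4$ and $\tau=1/4$, and impose $x_1=\dots=x_m$. One common key leaves only the zero decision. In contrast, for any given size of the private datasets and large $K$, a decision with violation at least $3/4$ remains feasible with high probability. So Theorem 2 has no general analogue for certificates that exploit the coupling.

### 4.2. The gain from privacy

**Theorem 5.** *Fix $\varepsilon,\beta,c$ as in Assumption 2.*

*(a) For every $m\ge2$, $\Gamma_m(c)\ge\frac1{16}\min\{m,\ln(1/\beta)\}$.*

*(b) If $c<1/\alpha$, then $\liminf_{m\to\infty}\Gamma_m(c)/m>0$.*

**Proof.** *Part (a).* Let $\Delta$ contain a point $\delta_0$ of mass $\varepsilon/2$ and $m$ disjoint regions. Each region consists of $K$ equally likely points of total mass $c\varepsilon/m$. An option of agent $i$ consists of $\delta_0$ and any subset of region $i$. Put $L=\ln(1/\beta)$.

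A common dataset of size $N\le L/\varepsilon$ misses $\delta_0$ with probability $(1-\varepsilon/2)^N>e^{-\varepsilon N}\ge\beta$. In that event each agent can choose all unseen points of its region, and for large $K$ the joint violation exceeds $c\varepsilon$. Thus $N^{\rm com}(c\varepsilon,\beta)>L/\varepsilon$.

With private datasets, a violation above $\varepsilon$ requires more than $m/(2c)\ge m/4$ agents to miss $\delta_0$. This has probability at most $2^me^{-\varepsilon Nm/8}$. Hence $N^{\rm pr}(\varepsilon,\beta)\le8(1+L/m)/\varepsilon$. The ratio of the two bounds is at least $\min\{m,L\}/16$.

*Part (b).* Choose $u\in(0,1)$ so small that $\sigma=1-(1-u)^{1/u}$ satisfies $c\sigma<1-u/2$. Choose $\eta,\tau>0$ with $(1-u/2)\eta>c\varepsilon$ and $\sigma\eta+\tau\le\varepsilon$. Let $m$ be large enough that $N=\lfloor um/2\rfloor\ge1$.

Take $K$ equally likely keys of total mass $\tau$. A label is now a set $\lambda$ of at most $N$ keys, and $\Lambda$ is the set of labels. The patterns $\omega\in[m]^\Lambda$ are equally likely points of total mass $\eta$. The option of agent $i$ with label $\lambda$ consists of the keys outside $\lambda$ and the patterns with $\omega_\lambda=i$.

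Given $N$ common samples, let $\lambda$ be the set of drawn keys. Each drawn pattern excludes this label for only one agent, so at least $m-N$ agents can use it. Their joint violation is at least $(1-u/2)\eta>c\varepsilon$. Thus $N^{\rm com}(c\varepsilon,\beta)>N$.

Choose $N_0$, independent of $m$, with $(1-\tau)^{N_0}\le\beta u/4$, and give each agent $N_0$ private samples. By Markov's inequality, with probability at least $1-\beta/2$, at most $um/2$ agents draw no key. For large $K$, with probability at least $1-\beta/2$, no key is drawn twice. When both events occur, each label is available to at most $N+um/2\le um$ agents.

Let $u_\lambda\le u$ be the fraction of agents using label $\lambda$ in a feasible decision. Since $1-u_\lambda\ge(1-u)^{u_\lambda/u}$ and $\sum_\lambda u_\lambda\le1$,
$$V(x)\le\tau+\eta\Big(1-\prod_\lambda(1-u_\lambda)\Big)\le\tau+\sigma\eta\le\varepsilon.$$
Therefore $\Gamma_m(c)\ge\lfloor um/2\rfloor/N_0$. $\square$

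Theorems 2–5 together establish the table in Section 1.

## 5. Conclusions

We compared the true sample complexities of common and private datasets on the same instance, for guarantees covering all locally feasible decisions. Under Assumptions 1 and 2, the price of privacy is infinite for $c<1/\alpha_m$ and finite for $c>1/\alpha_m$. For fixed $c>e/(e-1)$, the price has order $\ln m$, while the largest gain has order $\min\{m,\ln(1/\beta)\}$.

The proofs of Theorems 1–3 do not use linearity, so they apply to arbitrary Borel local constraints that satisfy Assumption 1. The behavior at exactly $c=1/\alpha_m$ and the leading constant in Theorem 4(b) remain open.

## References

Agrawal, S., Ding, Y., Saberi, A., & Ye, Y. (2012). Price of correlations in stochastic optimization. *Operations Research*, 60(1), 150–162.

Bertsekas, D. P., & Shreve, S. E. (1978). *Stochastic optimal control: The discrete time case*. Academic Press.

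Clarkson, K. L., & Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 387–421.

Falsone, A., Margellos, K., Prandini, M., & Garatti, S. (2020). A scenario-based approach to multi-agent optimization with distributed information. *IFAC-PapersOnLine*, 53(2), 20–25.

Falsone, A., Molinari, F., & Prandini, M. (2020). Uncertain multi-agent MILPs: A data-driven decentralized solution with probabilistic feasibility guarantees. *Proceedings of Machine Learning Research*, 120, 1000–1009.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 634–652.

Fujii, K. (2025). The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655.

Garatti, S., Falsone, A., Manieri, L., Carè, A., Campi, M. C., & Prandini, M. (2026). Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553.

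Grimmett, G. R., & Piza, M. S. T. (1997). Decay of correlations in random-cluster models. *Communications in Mathematical Physics*, 189, 465–480.

Manieri, L., Falsone, A., & Prandini, M. (2023). Probabilistic feasibility in data-driven multi-agent non-convex optimization. *Annual Reviews in Control*, 56, 100925.

Pantazis, G., Fele, F., & Margellos, K. (2022). On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty. *European Journal of Control*, 63, 186–195.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 763–803.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 73–205.
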